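# Random Restarts and the Number of Basins of k-Opt

Claude

*Autonomous unpublished manuscript*

Keywords: Multistart Methods, Traveling Salesman Problem, Local Minima, Restart Distributions.

AMS Subject Classification: 90C27, 68W20, 05C35.

## Abstract

We study the basins of $k$-opt local search for the traveling salesman problem, for fixed $k$ and a sufficiently large number $n$ of cities. It is shown that every instance, symmetric or not, has at most $(n!)^{\varepsilon_k}$ local minima, where $\varepsilon_k=O(k^{-1/3}\log k)$ and a plateau of tied tours is counted once. Some instances have $(n!)^{1/k-o(1)}$ local minima, so the worst case exponent is positive for each $k$ and tends to zero at a polynomial rate. For integer costs we also construct a restart distribution, depending on the instance and sampled in polynomial time for fixed $k$, which gives every local minimum probability at least $(n!)^{-\varepsilon_k}$.

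## 1. Introduction

A descent algorithm $G$ on a finite domain $D$ divides $D$ into basins, one for each point at which it can stop. A multistart method draws starting points from a restart distribution and applies $G$ to each. Its success is governed by the number of basins and by the mass which the distribution gives them.

Hu, Shonkwiler and Spruill, (1994) analyze such methods and their parallel versions. They find that the uniform distribution is minimax among those chosen without knowledge of the objective, and they offer the traveling salesman problem (TSP) as an example. They expect their multi-step model to be representative when local minima are few in comparison with states. This leaves two questions. Are the local minima of the TSP always few? And how much mass can be guaranteed to every basin if the restart distribution may be computed from the instance?

We address both for $k$-opt, the descent used with random restarts by Lin, (1965). There are three findings, all for fixed $k$ and large $n$. First, whatever the costs, the number of local minima is at most $(n!)^{\varepsilon_k}$, where $\varepsilon_k\to0$ as $k\to\infty$ and plateaus are counted once. No randomness, symmetry or triangle inequality is assumed. Second, for integer costs there is a polynomial time restart distribution under which every local minimum has probability at least $(n!)^{-\varepsilon_k}$. Third, the exponent cannot be taken below $1/k$ in either statement. Our exponent is $O(k^{-1/3}\log k)$, and we do not determine the exact order. The constants are large, so nothing is claimed for the small values of $k$ used in practice.

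The closest earlier work known to us is that of Manthey and van Rhijn, (2024). For independent uniform costs and $n-1$ a power of two, they bound the expected number of 2-optimal tours by $O(1.2098^n\sqrt{n!})$. Papadimitriou and Steiglitz, (1978) give instances with $(n!)^{\Omega(1)}$ tours which resist very large moves, but those tours all have the same cost. Zhong, (2019) relates the approximation ratio of $k$-opt to graphs without short cycles. Cook et al., (2023) use $k$-optimality to eliminate edges in computations. Polynomial time algorithms which find one solution with small probability are studied by Paturi and Pudlák, (2010) and in the preprint [16]. Our concern is the whole set of local minima, so our arguments may use only moves of bounded size.

Several tools are borrowed. Describing an object by a small sample which rules out many candidates is the container method of Kleitman and Winston, (1982), Balogh, Morris and Samotij, (2015), and Saxton and Thomason, (2015). The passage to a densest subgraph follows Erdős and Simonovits, (1970), and the removal of degenerate closed walks is in the spirit of Janzer, (2021). We also use the standard hybrid argument and the standard passage from expansion to hypercontractivity. The main new step is Theorem 4.3. An improving exchange of arcs may break a tour into subtours, and that theorem combines a bounded number of such exchanges into a single tour.

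Some terminology is needed. An instance assigns a real cost $c(a,b)$ to each arc $(a,b)$ joining distinct cities; $a$ is the tail and $b$ the head. A tour is the set of arcs of a directed Hamiltonian cycle. Two tours are *$k$-neighbors* if one is obtained from the other by replacing at most $k$ arcs. In the symmetric problem, tours are undirected and edges take the place of arcs.

A tour is *$k$-optimal* if no $k$-neighbor is cheaper. A *local minimum* is a nonempty set of tours of equal cost, connected under the neighbor relation, all of whose outside neighbors cost strictly more. When no two tours tie, the local minima are the individual $k$-optimal tours, and their number is the number of basins of any $k$-opt descent. We write $\log$ for the logarithm to base 2.

The longer proofs are collected in the appendix.

## 2. The Number of Basins

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, put $\varepsilon_k=Ck^{-1/3}\log k$, and let $n\ge n_0(k)$. Then every instance on $n$ cities, directed or symmetric, has at most $(n!)^{\varepsilon_k}$ local minima.*

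Plateaus must be counted once, since with constant costs every tour is $k$-optimal. The next lemma limits any improvement of the exponent.

**Lemma 2.2.** *For $k\ge2$ and $n\ge2^k$, there are symmetric instances and directed instances, without tied tours, having at least $(n!)^{1/k}e^{-7n}$ local minima.*

*Proof.* Give each edge cost 0 with probability $p=\frac12n^{1/k-1}$, independently, and cost 1 otherwise. A given tour has at most $\binom nj2^jj!\le(2n)^j$ neighbors which differ from it in exactly $j$ edges. Given that the tour costs 0, each of these costs 0 with probability $p^j$.

Decreasing events in a product space are positively correlated (Harris, (1960)). So the conditional probability that no other $k$-neighbor costs 0 is at least
$$\prod_{j=2}^k(1-p^j)^{(2n)^j}\ge\exp\Big(-2\sum_{j=2}^kn^{j/k}\Big)\ge e^{-4n}.$$
The expected number of tours strictly cheaper than all their neighbors is therefore at least
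$$\tfrac12(n-1)!\,p^ne^{-4n}\ge n^{n/k}e^{-7n}.$$
Fix an instance attaining this number. The orientations of these tours are also strict minima of the directed problem. In either problem, a small perturbation removes ties and preserves strict minima. $\square$

Theorem 2.1 is not a general consequence of enlarging the neighborhood.

**Example 2.1.** In the axial three-dimensional assignment problem, a state is a set of $n$ triples from $\{1,\dots,n\}^3$ using each value once in each coordinate. Thus $|D|=(n!)^2$. For $j\le k$, at most $(kn)^j$ states differ from a given one in exactly $j$ triples. The argument above, with $p=n^{1/k-1}/k$, gives instances with $(n!)^{1+1/k-o(1)}$ strict local minima. For every fixed $k$ and large $n$ this exceeds $|D|^{1/2}$.

## 3. A Restart Measure Which Reaches Every Basin

A measure chosen before the instance is seen gives some tour mass at most $1/|D|$, and that tour may be the optimum. A measure computed from the costs can give much more to all the local minima at once.

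**Theorem 3.1.** *For each $k\ge2$ there is a randomized algorithm, with running time polynomial in the length of the input, which has the following property. Given a directed or symmetric instance with integer costs and $n\ge n_0(k)$, it outputs a tour. For each local minimum, the probability that this tour belongs to it is at least $(n!)^{-\varepsilon_k}$.*

The degree of the polynomial depends on $k$.

Suppose that $m$ independent processors restart from this distribution. Following Hu, Shonkwiler and Spruill, let $E_m$ be the number of epochs before one of them starts in the *min-bin*, the basin of the global minimum.

**Corollary 3.2.** *In the setting of Theorem 3.1, suppose that no two tours tie. Let $G$ be any $k$-opt descent and put $\theta_0=(n!)^{-\varepsilon_k}$. Then*

*(i) $\mathbb E[E_m]\le1/(m\theta_0)$;*

*(ii) the probability that some basin is unvisited after $r$ epochs is at most $\theta_0^{-1}e^{-mr\theta_0}$.*

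*Proof.* Each basin contains its own local minimum, so it has mass at least $\theta_0$. If $\theta$ is the mass of the min-bin, then
$$\mathbb E[E_m]=\frac{(1-\theta)^m}{1-(1-\theta)^m}\le\frac1{m\theta}.$$
Part (ii) is a union bound over at most $\theta_0^{-1}$ basins. $\square$

These bounds hold instance by instance, so they also hold for every ensemble of such instances. On the instances of Lemma 2.2, every restart measure whatever gives some basin mass at most $(n!)^{-1/k}e^{7n}$.

## 4. Analysis of Improving Exchanges

Both theorems come from a short code for $k$-optimal tours. Call the costs of a directed instance *generic* if distinct sets of arcs have distinct total costs.

**Lemma 4.1.** *For any directed or symmetric instance $c$ there is a generic directed instance $c'$ such that every local minimum of $c$ contains a tour which is $k$-optimal for $c'$ (after orientation, in the symmetric case). For integer $c$, an integer $c'$ can be computed in polynomial time.*

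*Proof.* Number the arcs from 1 to $n(n-1)$ and add $\epsilon2^i$ to the cost of the $i$th. For small $\epsilon$ the result is generic, and all strict inequalities between costs of arc sets are preserved. For integer costs take $\epsilon=2^{-n^2}$ and rescale.

Among the oriented tours of a local minimum, choose the cheapest for $c'$. Each of its directed $k$-neighbors either belongs to the same local minimum or has greater cost for $c$. $\square$

From now on instances are directed and generic. Fix an integer $h$ and put
$$\gamma=\frac1h,\qquad\eta=h^{-12},\qquad g=2\lceil5h\ln(3/\eta)\rceil,\qquad t=3g+1. \tag{4.1}$$
Then $t$ is odd and $t=O(h\log h)$. We assume that $h$ is large enough that $t\le h^2$, which forces $h\ge30$, and that $k\ge t^3$.

**Theorem 4.2.** *There are a constant $C_0=C_0(h)$ and a deterministic decoder with the following property. Let $M$ be a set of $s\ge1$ arcs of a $k$-optimal tour. Then the decoder recovers $M$ from the costs, the set of tails of $M$, the set of heads of $M$, and a string of at most*
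$$5\gamma s\log s+C_0s$$
*bits. It reads the string from left to right and stops by itself at its end. For integer costs and fixed $h$ it runs in polynomial time.*

*Proof of Theorems 2.1 and 3.1.* Apply Lemma 4.1 and take the largest $h$ with $t^3\le k$. For large $k$ this $h$ is admissible, and $6/h\le Ck^{-1/3}\log k$.

When $M$ is a whole tour, both its tails and its heads are all the cities. So each $k$-optimal tour is decoded from some string of length $L=\lfloor5\gamma n\log n+C_0n\rfloor$, padded if necessary. For large $n$ we have $2^L\le(n!)^{6/h}$. This proves Theorem 2.1.

For Theorem 3.1, run the decoder on $L$ random bits. Output a fixed tour if it exceeds its time bound or fails to produce a tour.

For the finitely many remaining $k$, enlarge $C$ so that $\varepsilon_k\ge2$, and code a tour by its list of successors. $\square$

The code will remove arcs, in batches, from a set of candidates. Each batch is found inside a part of that set in which small sets expand.

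**Definition.** Let $X$ and $Y$ be sets of $N$ cities each, and let $B\subset X\times Y$ be a set of arcs. Let $\Delta\ge N^\gamma$ be an integer, and let $A$ be the $X\times Y$ matrix equal to $1/\Delta$ on $B$ and zero elsewhere. Write $A(U,V)$ for the sum of its entries over $U\times V$. We call $B$ a *block* if

(B1) all row and column sums of $A$ are at most 1;

(B2) $A(X,Y)\ge\beta N$, where $\beta=5^{-h}/4$;

(B3) $A(U,V)\le\max(|U|,|V|)\,\big(\min(|U|,|V|)/N\big)^\gamma$ for all $U\subset X$ and $V\subset Y$.

Consider a tuple of arcs $x_j=(a_j,b_j)\in B$, with $j$ running over the integers modulo $t$, such that every $(a_j,b_{j+1})$ is also in $B$. Its *exchange* replaces the arcs $(a_j,b_j)$ by the arcs $(a_j,b_{j+1})$. The tuple is *improving* if
$$\sum_jc(a_j,b_{j+1})<\sum_jc(a_j,b_j).$$
For nonnegative matrices $\nu_0,\dots,\nu_{t-1}$ supported on $B$, put
$$\Lambda(\nu_0,\dots,\nu_{t-1})=\sum_{\text{improving tuples}}\ \prod_j\nu_j(a_j,b_j)\,A(a_j,b_{j+1}). \tag{4.2}$$

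A symmetry will show that $\Lambda(A,\dots,A)$ is bounded below by a positive constant. A $k$-optimal tour may also contain improving tuples, because their exchanges may create subtours. The next theorem says that it contains far fewer.

**Theorem 4.3.** *Let $H$ be a $k$-optimal tour, let $B$ be a block with $N\ge N_0(h)$, and let $\nu$ be the indicator matrix of $H\cap B$. Then $\Lambda(\nu,\dots,\nu)<N^{-\eta}$.*

The arcs of $H$ are therefore atypical among the arcs of $B$. We shall see that a small sample of them identifies a large batch of candidates which $H$ nearly avoids.

## 5. Appendix of Proofs

Throughout, $h$ is fixed, implied constants depend only on $h$, and $N$ and $s$ are sufficiently large in terms of $h$.

A matrix is *substochastic* if it is nonnegative and all its row and column sums are at most 1. Given a block, an *$r$-chain* is a product $R_0AR_1A\cdots AR_r$ with $r$ factors $A$ and substochastic $N\times N$ matrices $R_i$.

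**Lemma 5.1.** *Let $Q$ be an $r$-chain with $r\ge1$. Then*

*(i) every entry of $Q$ is at most $1/\Delta$;*

*(ii) $Q$ satisfies (B3);*

*(iii) if $r\ge g$, every entry of $Q$ is at most $N^{\eta-1}$.*

*Proof.* Write $Q=RAR'$ with $R$ and $R'$ substochastic. This gives (i). The vector $R^T1_U$ has entries in $[0,1]$ and sum at most $|U|$. It is therefore dominated by a convex combination of indicators of sets of size $|U|$. The same holds for $R'1_V$ with sets of size $|V|$, and (ii) follows.

For (iii), let $\|f\|_v$ denote the $L^{1/v}$ norm for the uniform probability measure on $N$ points, where $0\le v\le1$. It is nonincreasing in $v$, and substochastic matrices are contractions for it.

Let $U$ and $V$ have densities $\alpha$ and $\alpha'$. By (B1), $A(U,V)/N\le\min(\alpha,\alpha')$. The geometric mean of this bound and (B3) gives
$$A(U,V)/N\le(\alpha\alpha')^{1/2+\gamma/4}.$$
Put $v_*=\frac12+\frac\gamma8$. If $f\ge0$ and $\|f\|_{v_*}=1$, then $\{f>y\}$ has density at most $\min(1,y^{-1/v_*})$. This function of $y$, raised to the power $\frac12+\frac\gamma4$, is integrable on $(0,\infty)$. Integrating over the level sets of two functions gives
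$$N^{-1}f^TAf'\le C_1\|f\|_{v_*}\|f'\|_{v_*}$$
for a constant $C_1\ge1$. By duality, $A$ has norm at most $C_1$ from $\|\cdot\|_{v_*}$ to $\|\cdot\|_{1-v_*}$.

By the Riesz–Thorin theorem, the pairs $(v,v')$ for which $A$ has norm at most $C_1$ from $\|\cdot\|_v$ to $\|\cdot\|_{v'}$ form a convex set. This set contains $(0,0)$, $(v_*,1-v_*)$ and $(1,1)$. By monotonicity of the norms it contains $(v,v')$ whenever
$$v'=v-\tfrac\gamma4\min(v,1-v).$$

Start from $v=1-\eta/3$ and iterate this map. After at most $g/2$ steps $v\le\frac12$, and after $g/2$ more $v\le\eta/3$. Hence
$$Q(x,y)\le N^{\eta/3}\|Q1_y\|_{\eta/3}\le C_1^gN^{\eta/3}\|1_y\|_{1-\eta/3}=C_1^gN^{2\eta/3-1}\le N^{\eta-1}.\qquad\square$$

We also need a fact about permutations, attributed to Gleason and contained in the main theorem of Bertram, (1972).

**Lemma 5.2.** *Every even permutation of a finite set $K$ is a product of two cycles of length $|K|$.*

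**Proof of Theorem 4.3:** Let $\Omega=H\cap B$, ordered along the tour from a fixed city. Then $|\Omega|\le N$. For $x=(a,b)$ and $x'=(a',b')$ in $\Omega$, put $P(x,x')=A(a,b')$. The power $P^r$ is a submatrix of the $r$-chain $A\nu^TA\cdots\nu^TA$, so Lemma 5.1 applies to it.

Call an improving tuple in $\Omega^t$ a *circuit*, and give it weight $\prod_jP(x_j,x_{j+1})$. Suppose, for a contradiction, that the circuits have total weight at least $N^{-\eta}$. We shall find at most $t^2$ disjoint circuits whose exchanges together produce a tour.

Put
$$\kappa_1=3h\eta,\qquad\lambda=t\kappa_1+2\eta,\qquad\kappa_2=h(\lambda+2\eta),\qquad\kappa_3=h\kappa_2,\qquad\delta_i=N^{-\gamma\kappa_i}.$$
Thus $\delta_1=N^{-3\eta}$, $\delta_2=N^{-\lambda-2\eta}$ and $\delta_3=N^{-\kappa_2}$. Since $t\le h^2$,
$$t^3\kappa_3+\lambda+\eta\le5h^3t^4\eta<1. \tag{5.1}$$

For $i=1,2,3$, cut $\Omega$ into consecutive intervals, called *$i$-windows*. Their length is the largest power of two not exceeding $N^{1-\kappa_i}$, except that the last may be shorter. There are at most $3N^{\kappa_i}$ of them, and each partition refines the preceding one.

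*Step 1: arranging the circuits in layers.* Fix $j$ and $1\le r<t/2$. By Lemma 5.1, the circuits having $x_j$ and $x_{j+r}$ in the same 1-window have weight at most
$$N^{\eta-1}\sum_WP^r(W,W)\le N^\eta\delta_1=N^{-2\eta}.$$
Discard these circuits, for all $j$ and $r$.

Call a pair $(x,x')$ *heavy* if, for $i=2$ or $3$, either $P(x,W')>\delta_i$ or $P(W,x')>\delta_i$. Here $W$ and $W'$ are the $i$-windows of $x$ and $x'$.

For an $i$-window $W'$ let $U=\{x:P(x,W')>\delta_i\}$. If $U$ is nonempty, Lemma 5.1(ii) gives
$$\delta_i|U|<P(U,W')\le\delta_i\max(|U|,|W'|),$$
and so $P(U,W')\le\delta_i|W'|$. The same holds with rows and columns interchanged. Hence the heavy entries of $P$ sum to at most $4N\delta_2$. By Lemma 5.1(iii), the circuits with a heavy consecutive pair have weight at most $4tN^\eta\delta_2\le4tN^{-2\eta}$. Discard these too.

Let $\bar P$ be $P$ with its heavy entries replaced by zero. For $i=2,3$, every $i$-window $W$, every $x$ and every $r\ge1$,
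$$\bar P^r(x,W)\le\delta_i,\qquad\bar P^r(W,x)\le\delta_i. \tag{5.2}$$
This holds for $r=1$ by construction, and for larger $r$ because $\bar P$ is substochastic.

Weight at least $N^{-\eta}/2$ remains. By the pigeonhole principle there are distinct 1-windows $W_0,\dots,W_{t-1}$ such that the family $\mathcal F$ of remaining circuits with $x_j\in W_j$ for all $j$ has weight at least $2N^{-\lambda}$. We call $W_j$ *layer $j$*. The layers may occur in any order along the tour.

Call $z\in W_0$ a *hub* if the circuits of $\mathcal F$ with $x_0=z$ have weight at least $N^{-\lambda-1}$. The other elements of $W_0$ carry total weight at most $N^{-\lambda}$. Each hub carries at most $P^t(z,z)\le N^{\eta-1}$. So there are at least $N^{1-\lambda-\eta}$ hubs.

*Step 2: the circuits through one hub.* Fix a hub $z$. For $1\le j\le t-1$, give each $y\in W_j$ the mass
$$\bar P^j(z,y)+\bar P^{t-j}(y,z).$$
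A layer has mass at most 2. By (5.2), a 3-window has mass at most $2\delta_3$.

Inside each 2-window of these layers, group consecutive 3-windows into *cells*, closing a cell as soon as its mass reaches $2\delta_3$ or the 2-window ends. Each cell has mass at most $4\delta_3$. A layer has at most $1/\delta_3+3N^{\kappa_2}=4/\delta_3$ cells.

Let $I$ and $J$ be cells in layers $i<j$. The circuits of $\mathcal F$ through $z$, $I$ and $J$ have weight at most
$$\sum_{y\in I,\ y'\in J}\bar P^i(z,y)\,\bar P^{j-i}(y,y')\,\bar P^{t-j}(y',z)\le\xi:=4\delta_2\delta_3N^{\eta-1}. \tag{5.3}$$
To see this, note that one of the three exponents is at least $g$, so the corresponding factor is at most $N^{\eta-1}$. If it is the first or the third, the sum of the product of the other two is at most $4\delta_3\delta_2$, by (5.2) and the bound on the mass of a cell. If it is the second, that sum is at most $(4\delta_3)^2\le4\delta_2\delta_3$.

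Start with the circuits of $\mathcal F$ through $z$. Whenever the circuits meeting some cell have positive weight at most $t^3\xi$, delete them. Each cell is treated at most once, so the deleted weight is at most
$$t\cdot\frac4{\delta_3}\cdot t^3\xi=16t^4N^{-\lambda-\eta-1}<N^{-\lambda-1}.$$
Some circuits therefore survive. Call a cell *live* if a surviving circuit meets it. By (5.3) we have:

(P) *Given a live cell and at most $t^3$ cells in other layers, some surviving circuit meets the first and avoids the others.*

*Step 3: a short list of circuits.* We choose surviving circuits, no two meeting the same cell, in stages $j=1,\dots,t-1$. A cell met by a chosen circuit is *occupied*. At stage $j$ we *mark* the following cells of layer $j$:

- the first live cell;
- if $j\ge2$, for each chosen circuit which occupies a marked cell of layer $j-1$, the live cell next after the one it occupies in layer $j$.

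Then, for each marked cell of layer $j$ not yet occupied, we add a circuit through it. In each of the other layers among $1,\dots,t-1$, this circuit is required to avoid all occupied cells and the last live cell.

The marking is well defined, because a circuit chosen before stage $j$ avoids the last live cell of layer $j$. At most $j$ cells are marked at stage $j$. So at most $t(t-1)/2$ circuits are chosen in all, and (P) always supplies the next one.

Number the chosen circuits $1,\dots,p$. Give the *label* $(i,j)$ to the arc of the $i$th circuit in layer $j$, and put $\pi(i,j)=(i,j+1)$, with $j$ taken modulo $t$. Call a label marked if its cell is marked. All labels outside layer 0 lie in live cells, no cell contains two labels, and every marked cell contains one. This gives:

(Q) *The first label of each of the layers $1,\dots,t-1$ is marked. If $\ell$ is a marked label in a layer $j\le t-2$, then $\pi(\ell)$ is not last in its layer, and the label next after it is marked.*

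*Step 4: hubs of the same type.* Carry out Steps 2 and 3 for each hub. The *type* of a hub consists of $p$ and the 3-window of each label $(i,j)$ with $j\ne0$. These windows are distinct, so the type determines the order of these labels along the tour.

There are at most $t^2(3N^{\kappa_3})^{t^3}$ types. By (5.1), some type belongs to at least $t^2\ge p$ hubs. Take $p$ of them, $z_1<\dots<z_p$.

Let $(i_1,\dots,i_p)$ be any ordering of $1,\dots,p$. From the list belonging to $z_r$ take circuit number $i_r$, keeping its labels. The $p$ circuits so obtained are disjoint. Their labels outside layer 0 occur in the order given by the type, so (Q) holds, with the marks taken from the list of $z_1$. Their labels in layer 0 occur in the order $(i_1,0),\dots,(i_p,0)$, which we are free to choose.

*Step 5: forming one tour.* Let $\sigma$ send each label to the next one cyclically along $H$. Perform all $p$ exchanges. From the tail of the arc labeled $\ell$ one now passes to the head of $\pi(\ell)$, and then along $H$ to the tail of $\sigma\pi(\ell)$. So the result is a tour if $\sigma\pi$ is a single cycle.

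Insert an extra label $o$, fixed by $\pi$, just before layer 0. This does not change the number of cycles of $\sigma\pi$. Put
$$K=\{o,(1,0),\dots,(p,0)\},$$
and let $\rho$ be the cycle $\big(o,(i_1,0),\dots,(i_p,0)\big)$. By choice of the ordering, $\rho$ can be any cycle of length $|K|$ on $K$.

Let $\sigma_0$ fix the labels $(i,0)$ and send each other label to the next one cyclically, skipping layer 0. Then $\sigma=\sigma_0\rho$. Hence $\sigma\pi$ is conjugate to $\rho\psi$, where $\psi=\pi\sigma_0$ does not depend on the ordering.

Every cycle of $\psi$ meets $K$. Indeed, follow a cycle by applying $\sigma_0$ and $\pi$ alternately. If $\sigma_0$ never changes the layer, the applications of $\pi$ lead to layer 0. Otherwise $\sigma_0$ at some time arrives either at $o$ or at the first label of a layer $j\ge1$. In the latter case (Q) carries us through marked labels to layer $t-1$, and then $\pi$ leads into $K$.

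Let $\tau$ be the first return map of $\psi$ to $K$. Since $\rho$ moves only points of $K$, the cycles of $\rho\psi$ correspond one to one with those of $\rho\tau$.

Since $t$ is odd, $\pi$ is even. So $\sigma\pi$, like $\sigma$, has an odd number of cycles. Then $\rho\tau$, like $\rho$, has an odd number of cycles on $K$, and hence $\tau$ is even. By Lemma 5.2, $\tau=\rho_1\rho_2$ with cycles $\rho_1,\rho_2$ of length $|K|$. Choose the ordering so that $\rho=\rho_1^{-1}$. Then $\rho\tau$ is a single cycle, and so is $\sigma\pi$.

We have obtained a tour by replacing $pt\le t^3\le k$ arcs of $H$. It is cheaper than $H$, since every circuit is improving. This contradicts $k$-optimality. $\square$

Two more lemmas are needed for Theorem 4.2. The first finds a block and the second finds a batch inside it.

**Lemma 5.3.** *Let $|X_0|=|Y_0|=s$, and let $\Gamma\subset X_0\times Y_0$ be a set of at least $s^{1+3\gamma}$ arcs. Then there are a block $B\subset\Gamma$ and a number $d$ such that*
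$$\min(N,\Delta)\ge d\ge\frac{|\Gamma|}s\Big(\frac Ns\Big)^\gamma\ge s^{2\gamma},\qquad|B|\ge\frac{dN}2. \tag{5.4}$$
*The sets $X\subset X_0$, $Y\subset Y_0$ and $B$ can be computed in polynomial time from $\Gamma$ and $O((N/d)\log^3s)$ further bits.*

*Proof.* Let $e(U,V)$ count the arcs of $\Gamma$ from $U$ to $V$. Choose $N$ and $N$-element sets $X^*\subset X_0$, $Y^*\subset Y_0$ to maximize $e(X^*,Y^*)/N^{1+\gamma}$. Put $d=e(X^*,Y^*)/N\le N$. Comparison with $(X_0,Y_0)$ gives the lower bounds on $d$.

For any $U\subset X_0$ and $V\subset Y_0$, average over those subsets of the larger set which have the size of the smaller. Maximality then gives
$$e(U,V)\le d\max(|U|,|V|)\big(\min(|U|,|V|)/N\big)^\gamma. \tag{5.5}$$

We replace $X^*$ and $Y^*$ by sets with short descriptions. Let $S$ contain each element of $Y^*$ independently with probability $q=(\log s)^2/d$. By the Chernoff bound there is a choice with $|S|\le2qN$ and
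$$|e(a,S)/q-e(a,Y^*)|\le\big(e(a,Y^*)+d\big)/100\qquad\text{for all }a\in X_0.$$
Let $X$ consist of the $N$ tails with the largest values of $e(a,S)$, with ties broken by index. Since $e(X,S)\ge e(X^*,S)$, we get $e(X,Y^*)\ge0.96dN$. In the same way, a sample $S'\subset X$ of size at most $2qN$ determines a set $Y$ of $N$ heads with $e(X,Y)\ge0.9dN$.

Put $\Delta=\lceil5^hd\rceil$. Since $e(X,Y)\le dN$, at most $5^{-h}N$ tails in $X$ have more than $\Delta$ arcs into $Y$. By (5.5) they carry at most $dN/5$ arcs into $Y$. The same holds for heads. Remove both sets of arcs from $\Gamma\cap(X\times Y)$ and call the remainder $B$.

Then (B1) holds, and $|B|\ge dN/2$, which gives (B2). Property (B3) follows from (5.5), and $\Delta\ge d\ge N^\gamma$. The description consists of $N$, $\Delta$, $S$ and $S'$. $\square$

**Lemma 5.4.** *Let $H$ be a $k$-optimal tour, let $B$ be a block, and put $R=N^{\eta/(2t)}$. There is a set $Z\subset B$ such that, with $u=|Z|/\Delta$,*
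$$u\ge\tfrac13N^{1-2\eta},\qquad|H\cap Z|\le2u/R.$$
*The set $Z$ is determined by $B$, the costs, the number $|Z|$, and fewer than $t$ lists containing $O(u/R)$ arcs of $B$ in all. For integer costs it can be computed from these in polynomial time.*

*Proof.* Let $\nu$ be the indicator matrix of $H\cap B$. Let $\Lambda_j$ be the value of (4.2) when the first $j$ arguments are $\nu$ and the others are $A$.

We first bound $\Lambda_0$ from below. Without the restriction to improving tuples, the sum would be $\operatorname{tr}\big((A^TA)^t\big)$. This is at least $\beta^{2t}$, since by (B2) the largest singular value of $A$ is at least $\beta$.

A repeated tail or head splits a tuple into two chains, one of which has at least $g$ factors $A$. By Lemma 5.1, such tuples contribute at most $2t^2N^\eta/\Delta=o(1)$. In every other tuple the removed and added arcs form different sets, so their costs differ. The involution $(a_j,b_j)\mapsto(a_{-j},b_{1-j})$ preserves weight and interchanges those two sets. Therefore
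$$\Lambda_0\ge\beta^{2t}/3\ge N^{-\eta/2}.$$

By Theorem 4.3, $\Lambda_t<N^{-\eta}\le\Lambda_0R^{-t}$. So there is a least $j<t$ with $\Lambda_{j+1}<\Lambda_j/R$, and for this $j$ we have $\Lambda_j\ge N^{-\eta}$.

For $x\in B$ let $1_x$ be its indicator matrix, and put
$$\phi(x)=\Lambda(\underbrace{\nu,\dots,\nu}_{j},1_x,A,\dots,A).$$
Regard $A$ and $\nu$ as measures on $B$, each of mass at most $N$. Then
$$\int\phi\,dA=\Lambda_j,\qquad\int\phi\,d\nu=\Lambda_{j+1},\qquad0\le\phi\le N^{\eta-1}.$$
The last bound holds because $\phi(x)$ is at most an entry of a $t$-chain.

Next we estimate $\phi$ from samples. Let $S_0,\dots,S_{j-1}$ be independent random subsets of $H\cap B$, each containing each arc independently with probability $q=N^{-4\eta}$. Put
$$\hat\phi(x)=\Lambda(q^{-1}1_{S_0},\dots,q^{-1}1_{S_{j-1}},1_x,A,\dots,A).$$
Then $\mathbb E\hat\phi(x)=\phi(x)$.

The random multipliers of two tuples are uncorrelated unless the tuples agree in some position $i<j$. In that case their covariance is at most $q^{-t}$. The terms of $\phi(x)$ with a prescribed arc in position $i$ sum to at most $N^{\eta-1}/\Delta$. Indeed their sum is bounded by a product of entries of two chains, one of which has at least $g$ factors $A$. Hence
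$$\operatorname{Var}\hat\phi(x)\le tq^{-t}\phi(x)N^{\eta-1}/\Delta\le tN^{4\eta t+2\eta-\gamma-2}\le N^{-2-\gamma/2}.$$
By Markov's inequality we can fix the samples so that
$$\int|\hat\phi-\phi|\,d(A+\nu)\le6N^{-\gamma/4},\qquad\sum_i|S_i|\le3tN^{1-4\eta}.$$

Let $\bar\phi=\min(\hat\phi,N^{\eta-1})$. Truncation does not increase the error, so
$$\int\bar\phi\,dA-\frac R2\int\bar\phi\,d\nu\ge\frac{\Lambda_j}2-6RN^{-\gamma/4}\ge\frac13N^{-\eta}.$$
Write both integrals in terms of level sets. There is then a $y\in[0,N^{\eta-1})$ for which $Z=\{x\in B:\hat\phi(x)>y\}$ satisfies
$$\frac{|Z|}\Delta-\frac R2|H\cap Z|\ge\frac13N^{1-2\eta}.$$
This gives both asserted inequalities, and also $\sum_i|S_i|=O(u/R)$.

Finally, $Z$ consists of the $|Z|$ arcs with the largest values of $\hat\phi$. Up to a common factor, $\hat\phi(x)$ is the number of improving tuples with $x_j=x$ and $x_i\in S_i$ for $i<j$. These numbers can be found by examining at most $N^{2t}$ tuples. $\square$

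**Proof of Theorem 4.2:** We use induction on $s$. For $s$ at most a constant $s_0$, list the head belonging to each tail, using $C_0=\lceil\log s_0\rceil$ bits per arc. The requirements on $s_0$ below do not depend on $C_0$.

Let $s>s_0$. Let $X_0$ and $Y_0$ be the tails and heads of $M$, and let $H\supset M$ be a $k$-optimal tour. Then $H\cap(X_0\times Y_0)=M$.

Begin with the set $\Gamma$ of all arcs from $X_0$ to $Y_0$. While $|\Gamma|\ge s^{1+3\gamma}$, the code performs a *round*. It specifies a nonempty set $Z\subset\Gamma$ together with $M\cap Z$, and $Z$ is then deleted from $\Gamma$. After the last round it specifies $M\cap\Gamma$.

A subset of a known set will be given by its size and its lexicographic rank. To bound the length we use
$$\log\binom N{s'}\le s'\log(1/\omega)+2\omega N\qquad(\omega>0), \tag{5.6}$$
which follows from $\binom N{s'}\omega^{s'}\le e^{\omega N}$.

Each arc of $M$ will be charged at most $5\gamma\log s+C_0-1$ bits. All other bits are called *overhead*. It is enough to show that the overhead is at most $s$.

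Put $\zeta=\eta/(8t)$. A round begins by describing the block $B$ of Lemma 5.3. There are two cases.

*Case 1: $N\le s^{1-\zeta}$.* Take $Z=B$ and let $s'=|M\cap B|\le N$. Specify the tails of $M\cap B$ within $X$ and its heads within $Y$. If $s'\ge1$, append the code for $M\cap B$ given by the induction hypothesis.

Apply (5.6) with $\omega=(N/s)^{2\gamma}$. The charge to each arc of $M\cap B$ is at most
$$4\gamma\log(s/N)+5\gamma\log N+C_0\le5\gamma\log s+C_0-\gamma\zeta\log s,$$
which is within the allowance.

By (5.4), $1\le N/d\le\omega N$. So the overhead, including the description of $B$, is $O(\omega N\log^3s)$. Also by (5.4),
$$\frac{s|Z|}{|\Gamma|}\ge\frac N2\Big(\frac Ns\Big)^\gamma\ge\frac12s^{\gamma\zeta}\omega N.$$
The overhead of the round is therefore
$$O\big(s^{1-\gamma\zeta}\log^3s\big)\cdot\frac{|Z|}{|\Gamma|}. \tag{5.7}$$

*Case 2: $N>s^{1-\zeta}$.* Take $Z$ from Lemma 5.4, give its description, and list the arcs of $M\cap Z$ explicitly. All of this is counted as overhead. Since $N/d\le N^{1-2\gamma}$ and $u/R\ge N^{1-3\eta}$, the round uses $O((u/R)\log s)$ bits, including the description of $B$.

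Now $R=N^{4\zeta}\ge s^{2\zeta}$, and (5.4) gives
$$u\le\frac{|Z|}d\le s^{1+\gamma\zeta}\frac{|Z|}{|\Gamma|}.$$
So (5.7) holds in this case too.

After the last round $|\Gamma|<s^{1+3\gamma}$. Apply (5.6) to $M\cap\Gamma$ as a subset of $\Gamma$, with $\omega=s^{-4\gamma}$. Each of its arcs is charged $4\gamma\log s$ bits, and the overhead is $O(s^{1-\gamma})$.

The sum of $|Z|/|\Gamma|$ over all rounds is at most $\sum_{i\le s^2}1/i=O(\log s)$. The total overhead is thus $O(s^{1-\gamma\zeta}\log^4s)$, which is at most $s$ when $s_0$ is large. This proves the bound on the length.

Each list is preceded by its length, so the decoder always knows how many bits to read next. Every round, at every depth of the recursion, reads at least one bit. Apart from its recursive call it takes polynomial time, by Lemmas 5.3 and 5.4. Hence the whole decoding takes polynomial time. $\square$
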